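# Initial limit Datalog over ordinals: tight complexity bounds beyond Ackermann

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial limit Datalog is a class of higher-order constrained Horn clauses. Its satisfiability problem is decidable over every countable well-quasi-order whose first-order theory, with constants, is decidable. We determine how hard the problem is over some standard structures of this kind, taking first-order formulas as constraints. Over quadruples of ordinals below $\omega^{\omega^\omega}$ with addition, it is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. Over quadruples of ordinals below $\varepsilon_0$, with addition and bounded restrictions of a predecessor function on Cantor normal forms, it is $\mathbf F_{\varepsilon_0}$-complete. Both background theories are decidable in primitive recursive time. We also classify tuples of unbounded width over $(\omega^\alpha,+)$ for $1\le\alpha\le\varepsilon_0$. Finally, every tree-automatic well-quasi-order gives a multiply recursive problem, and no level below $\mathbf F_{\omega^\omega}$ contains all of these problems. The lower bounds use only first-order predicates and linear clauses.

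## I. Introduction

Constrained Horn clauses combine recursive predicates with assertions from a background theory. Satisfiability is undecidable already for linear integer arithmetic. *Limit* Datalog [2] recovers decidability by making each predicate upward or downward closed in its numeric argument.

Cathcart Burn, Ong, Ramsay and Wagner [1] extend this idea to higher-order predicates of *initial* type, and from the integers to any countable well-quasi-order (WQO) with a decidable first-order theory. They leave the complexity of their problem open.

Their examples suggest that a decidable theory might keep the complexity low. Tuples of naturals and bounded context-free languages can be interpreted in Presburger arithmetic. Their encoding of lossy counter machines gives Ackermann-hardness by [7], but only when the width of the tuples grows with the input. The familiar harder problems, such as reachability in lossy channel systems, use orders like the subword order, whose theory is undecidable [17].

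We show that one of the oldest decidable theories, ordinal addition, already gives the full complexity of lossy channel systems. A mild extension of it goes beyond the provably total functions of Peano arithmetic.

The *norm* $|\xi|$ of an ordinal $\xi<\varepsilon_0$ counts the symbols $\omega$ in its Cantor normal form, with $1$ written as $\omega^0$. Let $\pi(\xi)$ be the result of deleting the last such symbol. For instance, $\pi$ sends $\omega^2$ to $\omega$, $\omega$ to $1$, and $1$ to $0$.

**Example I.1 (Measuring a notation).** The following clauses try to count the steps from $\xi$ to $0$. The last one is the limit clause.

$$
\begin{aligned}
\mathrm{Walk}\ b\ c\ i &\leftarrow b=\xi\land c=\xi\land i=0\\
\mathrm{Walk}\ b\ c'\ (i+1) &\leftarrow \mathrm{Walk}\ b\ c\ i\land 0<c\le b\land c'=\pi(c)\\
\mathrm{Walk}\ b'\ c'\ i' &\leftarrow \mathrm{Walk}\ b\ c\ i\land b\le b'\land c\le c'\land i\le i'
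\end{aligned}
$$

For $\xi=1000$, the limit clause can raise $c$ to $\omega$, after which two steps suffice. However, the guard $c\le b$ forces this shortcut to be recorded in $b$. For finite $i$, the atom $\mathrm{Walk}\ b\ 0\ i$ is derivable exactly when some ordinal in $[\xi,b]$ has norm at most $i$.

### Contributions

Let $\mathcal A_\alpha=(\omega^\alpha,\le,+)$. Let $\mathcal B_\alpha$ extend it with a relation $\pi_\lambda$ for each $\lambda<\omega^\alpha$, the graph of $\pi$ below $\lambda$. Both structures have a constant for every element.

> A problem of **width $d$** over such a structure is an initial limit Datalog problem whose ordered sort consists of $d$-tuples, compared componentwise. Its constraints are arbitrary first-order formulas about the components.

We use the fast-growing classes $\mathbf F_\kappa$ of [4], among which $\mathbf F_\omega$ is the Ackermannian class.

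*(i) A classification for ordinal addition.* The complexity rises with the ordinal and then stops rising.

**Theorem I.2.** *Let $1\le\alpha\le\varepsilon_0$. With the width part of the input, satisfiability over $\mathcal A_\alpha$ is $\mathbf F_\kappa$-complete, where $\kappa=\min(\alpha\cdot\omega,\ \omega^\omega)$. If $\alpha\ge\omega^\omega$, it is $\mathbf F_{\omega^\omega}$-complete for each fixed width $d\ge4$.*

*(ii) Complete problems up to $\varepsilon_0$.*

**Theorem I.3.** *Let $\alpha=\omega^\delta$ with $\omega\le\delta\le\varepsilon_0$. For each fixed width $d\ge4$, satisfiability over $\mathcal B_\alpha$ is $\mathbf F_\alpha$-complete.*

The structures in both theorems have primitive recursive first-order theories (Cor. III.4). Each fixed width is therefore an instance of the decidability theorem of [1].

*(iii) The limit for tree-automatic theories.* Automatic structures are proposed in [1] as a source of background theories. We find the exact ceiling for the larger class of tree-automatic WQOs.

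**Theorem I.4.** *Consider tree-automatic structures whose relation $\le$ is a WQO, with first-order constraints.*

1. *Over each such structure, satisfiability is in $\mathbf F_{\omega^R}$ for some finite $R$.*
2. *For each $j\ge1$, it is $\mathbf F_{\omega^j}$-hard over some such structure.*
3. *If the automata presenting such a structure are part of the input, it is $\mathbf F_{\omega^\omega}$-complete.*

All upper bounds allow predicates of any order, and any mixture of upward and downward closure. All lower bounds hold for first-order predicates and clauses with at most one foreground atom in the body. They hold when all predicates are upward closed, and also when all are downward closed.

### Errors that erase digits

Our reductions follow the plan of Urquhart [8] and Schnoebelen [7]. One computes a huge number, uses it as the budget of a counter machine, and then undoes the computation. Errors can only increase a certain potential, so a run that returns to its starting values must have simulated the machine faithfully.

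The usual potential is a Hardy function, and it fails here for two reasons. First, it is not monotone in its ordinal: raising $1000$ to $\omega$ can lower its value. Second, it is evaluated through the map $(\lambda,n)\mapsto\lambda[n]$, which a decidable theory of ordinal addition on $\omega^\omega$ cannot contain. That map turns coefficients into natural numbers, and so interprets the undecidable weak monadic theory of $(\mathbb N,+)$.

We use instead a potential defined from norms, in the style of [12], and give two loops with these properties:

- **(P1)** On ordinals, they use only relations definable from $\le$ and $\pi$.
- **(P2)** Without errors, one performs a step of the computation and the other undoes it.
- **(P3)** With arbitrary errors, neither decreases the potential.

*Outline.* Sec. II fixes notation and Sec. III studies the background theories. Sec. IV contains the lower bound construction. Sec. V gives the upper bounds and proves the theorems. Sec. VI has examples, and Sec. VII discusses earlier work.

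## II. Technical preliminaries

### A. Initial limit Datalog

Types are built from a finite sort $S$, a preordered sort $W$ and the type $o$ of propositions. A type $\sigma_1\to\dots\to\sigma_r\to o$ is *initial* if:

- each $\sigma_i$ is $S$, $W$ or initial;
- at most one $\sigma_j$ is $W$;
- if $\sigma_j=W$, each earlier $\sigma_i$ has smaller order than $\sigma_j\to\dots\to\sigma_r\to o$.

It is *active* if it has an argument of type $W$.

A *problem* $\Gamma$ is a finite set of higher-order constrained Horn clauses whose predicates and relational variables have initial types. For each active predicate, $\Gamma$ contains a *limit clause* making it upward or downward closed in $W$. Satisfiability refers to the standard semantics. It fails exactly when $\Gamma$ has a resolution refutation [3].

An *upset* is an upward closed set. The next lemma is a syntactic form of the entwined structures of [1], and is proved in App. A.

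**Lemma II.1 (Flattening).** *From $\Gamma$ one can compute, primitive recursively, unary symbols $U_1,\dots,U_k$ and a sentence $\forall\bar w\,\Phi$, where $\Phi$ is a Boolean combination of constraints and atoms $U_j(w)$. The problem $\Gamma$ is satisfiable iff some upsets $U_1,\dots,U_k\subseteq W$ satisfy this sentence.*

### B. Ordinals

For $\xi=\omega^{\xi_1}+\dots+\omega^{\xi_r}<\varepsilon_0$ with $\xi_1\ge\dots\ge\xi_r$, put $|\xi|=r+\sum_i|\xi_i|$. There are finitely many ordinals of each norm. Constants are written in this normal form, and $\oplus$ denotes the natural sum.

Fundamental sequences are defined on normal forms by
$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}\quad(\lambda\text{ a limit}).$$
Thus $|\lambda[x]|\le(x+1)|\lambda|$. The ordinal $\varepsilon_0[x]$ is a tower of $x+1$ symbols $\omega$.

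Formally, $\pi(0)=0$, $\pi(\gamma+1)=\gamma$, and $\pi(\gamma+\omega^e)=\gamma+\omega^{\pi(e)}$ for $e>0$. If $\xi>0$, then $\pi(\xi)<\xi$ and $|\pi(\xi)|=|\xi|-1$.

### C. Fast-growing complexity

For strictly increasing $g$ with $g(x)>x$, let
$$F_{g,0}=g,\qquad F_{g,\beta+1}(x)=F_{g,\beta}^{x+1}(x),\qquad F_{g,\lambda}(x)=F_{g,\lambda[x]}(x).$$
We omit $g$ when it is the successor function. The class $\mathbf F_\kappa$ consists of the problems decidable in time $F_\kappa(p(n))$, with $p$ in the extended Grzegorczyk class $\mathscr F_{<\kappa}$. Hardness refers to many-one reductions in $\mathscr F_{<\kappa}$.

We use four known facts, in which $\omega\le\kappa\le\varepsilon_0$.

- **(F1)** The Hardy rules $(\gamma+1,y)\to(\gamma,y+1)$ and $(\lambda,y)\to(\lambda[y],y)$ take $(\omega^\theta,x)$ to $(0,F_\theta(x))$ [20, Ch. 4].
- **(F2)** Every problem in $\mathbf F_\kappa$ reduces to halting of a deterministic two-counter machine, given with a number $x$ such that the sum of its counters never exceeds $F_\kappa(x)$ [4, Sec. 2.3].
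- **(F3)** Let $n$ be large enough in terms of $\kappa$. If $\omega^\kappa>\xi_0>\dots>\xi_{\ell-1}$ and $|\xi_t|\le g^t(n)$ for all $t$, then $g^\ell(n)\le F_{g,\kappa}(n)$ [5].
- **(F4)** A problem decidable in time $f(F_{g,\kappa}(p(n)))$, with $f,g,p$ primitive recursive, is in $\mathbf F_\kappa$ [4, Sec. 4].

In [5], fact (F3) is stated below $\varepsilon_0$, with the largest coefficient as norm. That norm is at most ours. For $\kappa=\varepsilon_0$, apply the result to $\varepsilon_0[n]$.

## III. Ordinal background theories

**Lemma III.1.** *For each $j$, one can primitive recursively construct a formula that defines $\pi$ on the elements below $\omega^{\omega^j}$ in any $\mathcal A_\alpha$.*

*Proof.* The powers $\omega^e$ are the $p>0$ such that $z+p=p$ for all $z<p$. They are ordered like their exponents. The last term of $\xi>0$ is the least $p>0$ with $\xi=\gamma+p$ for some $\gamma$, and the least such $\gamma$ is the sum of the other terms. It therefore suffices to define $\pi(e)$ from the order, for $0<e<\omega^j$.

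The multiples of $\omega^k$ are definable by induction on $k$, since the positive ones are the limit points of the multiples of $\omega^{k-1}$. Take the largest $k<j$ such that $e$ is a multiple of $\omega^k$, and let $e'$ be the preceding multiple. If $k=0$, then $\pi(e)=e'$. Otherwise $\pi(e)$ is the next multiple of $\omega^{k-1}$ after $e'$. ∎

For $\alpha<\varepsilon_0$, let $\mathcal C_\alpha$ be $\mathcal A_\alpha$ with the unrestricted function $\pi$. The following lemma is proved in App. B.

**Lemma III.2 (Small witnesses).** *There is a primitive recursive $f$ with the following property. Let $\varphi$ be a formula over $\mathcal C_\alpha$ with $|\alpha|+|\varphi|\le s$. Its satisfiability is decidable in time $f(s)$, and if it has a solution, it has one of total norm at most $f(s)$.*

A formula can see only a small part of a large ordinal. In the next lemma, $+$ is treated as a ternary relation.

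**Lemma III.3 (Compression).** *Take a structure from Thm. I.2 or Thm. I.3, a number $m$, and finitely many of its symbols. One can primitive recursively compute an ordinal $\alpha'$, and values in $\omega^{\alpha'}$ for the chosen constants, such that some embedding $\omega^{\alpha'}\to\omega^\alpha$ preserves all formulas of quantifier rank at most $m$ in these symbols, with arbitrary parameters. For $\mathcal A_\alpha$ we have $\alpha'<\omega^\omega$, and for $\mathcal B_\alpha$ we have $\alpha'<\alpha$.*

*Proof.* Write $\gamma\equiv\gamma'$ if $(\omega^\gamma,\le,+,0)$ and $(\omega^{\gamma'},\le,+,0)$ satisfy the same sentences of rank at most $m$.

If $\gamma$ is an ordered sum $\sum_i\gamma_i$, an element of $\omega^\gamma$ is a finitely supported family of elements of the $\omega^{\gamma_i}$. The order is lexicographic. If $i$ is the highest nonzero component of $y$, then $x+y$ agrees with $x$ above $i$, agrees with $y$ below $i$, and equals $x_i+y_i$ at $i$. Hence Ehrenfeucht–Fraïssé strategies can be played componentwise. They answer $0$ with $0$, so supports stay finite. This gives:

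$(*)$ Replacing summands by equivalent ones preserves formulas of rank at most $m$ whose parameters are supported on the unchanged summands. If $\gamma_0$ is unchanged, the formulas may also use $\pi_\lambda$ for $\lambda\le\omega^{\gamma_0}$.

The number of $\equiv$-classes has a primitive recursive bound in $m$. So $\omega^i\equiv\omega^j$ for some $i<j$ within such a bound. By $(*)$, multiplication on the right preserves $\equiv$, so we may double $j-i$ and assume $j\ge i+2$. Then
$$\omega^{i+1}\equiv\omega^j\cdot\omega=(\omega^{i+1}+\omega^j)\cdot\omega\equiv(\omega^{i+1}+\omega^i)\cdot\omega=\omega^{i+2}.$$
We can thus compute $q$ with $\omega^q\equiv\omega^{q+1}$. It follows that $\omega^q\cdot2\equiv\omega^q+\omega^{q+1}\equiv\omega^q$. Every countable limit ordinal is an $\omega$-sum of smaller positive ordinals, so induction gives $\omega^q\cdot\gamma\equiv\omega^q$ for all countable $\gamma>0$.

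For $\mathcal A_\alpha$, keep the finitely many exponents of the chosen constants. For $\mathcal B_\alpha$, keep an initial segment $\alpha_0<\alpha$ such that the chosen constants and subscripts $\lambda$ are below $\omega^{\alpha_0}$. Each remaining interval of $\alpha$ has length $\omega^q\cdot\gamma+\rho$ with $\rho<\omega^q$. Keep its last $\rho$ elements and, if $\gamma>0$, its first $\omega^q$ elements. Let $\alpha'$ be the order type of everything kept. It satisfies the stated bounds, and the inclusion induces an embedding $\omega^{\alpha'}\to\omega^\alpha$.

The supports of finitely many parameters miss a final segment of each kept block of length $\omega^q$. That segment has length $\omega^q$, and together with the discarded part after it, it has length $\omega^q\cdot\gamma$. Now apply $(*)$. ∎

Lemmas III.2 and III.3 together give the following.

**Corollary III.4.** *The structures in Thms. I.2 and I.3 have first-order theories, with constants, that are decidable in primitive recursive time.*

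## IV. Lower bounds

### A. Gainy machines

A *gainy machine* of width $d$ has finitely many states and $d$ ordinal registers. A transition from $q$ to $q'$ is given by a formula $\varphi(\bar x,\bar x')$. Between transitions, any register may increase by any amount. We call this a *gain*.

Translate each transition to the clause $R_{q'}\,\bar x'\leftarrow R_q\,\bar x\land\varphi$. Add upward limit clauses, a fact for the source configuration and a goal clause for the target. The result is unsatisfiable iff the target is reachable. Reversing every clause, and exchanging source and target, gives an equivalent problem with downward limit clauses. Since each $\mathbf F_\kappa$ is closed under complement, it suffices to prove that reachability is hard.

**Proposition IV.1.** *Suppose the domain contains all ordinals below $\omega^\beta$, and a formula defining $\pi$ on them is given. Let $1+\theta<\beta\cdot r$ with $r$ finite. Given $x$ and a two-counter machine $M$ whose counters sum to at most $F_\theta(x)$, one can primitive recursively construct a gainy machine of width $2r+2$ that reaches its target iff $M$ halts.*

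Let $L=(\omega^\beta)^r$, ordered lexicographically. Let $\pi$ act on the last nonzero component, and let the norm of a tuple be the sum of the norms of its components. The map
$$(\xi_1,\dots,\xi_r)\mapsto\omega^{\beta(r-1)}\xi_1+\dots+\omega^{\beta}\xi_{r-1}+\xi_r$$
is an order isomorphism from $L$ to $\omega^{\beta r}$. The norm of a tuple is at most the norm of its image, because $|\gamma+e|\ge|e|$.

The *ancestors* of $z\in L$ are $z,\pi(z),\dots,0$. Exactly $|z|$ of them are below $z$.

**Lemma IV.2.** *If $a$ is an ancestor of $z$ and $a<y\le z$, then $\pi(y)\ge a$. Hence $a$ is an ancestor of $y$, and $|a|<|y|$.*

*Proof.* It suffices to show that $\pi(z)<y<z$ implies $\pi(y)\ge\pi(z)$.

For single ordinals, use induction on $|z|$. We have $z=\gamma+\omega^e$ with $e>0$, and $y=\gamma+\omega^{e'}+y'$ in normal form with $\pi(e)\le e'<e$. If $y'>0$, then $\pi(y)\ge\gamma+\omega^{e'}\ge\pi(z)$. Otherwise $e'>\pi(e)$, and induction gives $\pi(e')\ge\pi(e)$.

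For tuples, $z=(\bar u,e,\bar0)$ and $y=(\bar u,e',\bar v)$ with $\pi(e)\le e'<e$. The same two cases apply, according to whether $\bar v$ is nonzero. ∎

**Definition IV.3.** The *potential* $H:L\times\mathbb N\to\mathbb N$ is given by
$$H(0,n)=n,\qquad H(b,n)=\max\{H(a,2n):a<b,\ |a|\le n\}\quad(b>0).$$
For $b>0$, let $P(b,n)$ be the largest $a<b$ with $|a|\le n$.

Taking $a=0$ shows $H(b,n)\ge n$. So $H$ is monotone in $b$, and induction on $b$ shows that it is monotone in $n$. In particular,
$$H(b,n)=H(P(b,n),2n)\qquad(b>0).\tag{1}$$

### B. The two loops

The machine has registers $b,c\in L$ and $n,i\in\mathbb N$, and every transition checks these ranges. A gain in the components of $b$ or $c$ is also an increase in the lexicographic order.

Write $c\lhd b$ if $c<b$ and $\pi(z)\ge c$ for all $z$ with $c<z<b$. This relation is first-order definable.

The procedure **Down** has three transitions:

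1. Require $b>0$. Set $c:=0$ and $i:=n$.
2. Repeatedly: require $i>0$, decrement $i$, and replace $c$ by some $c'\lhd b$ such that $c'>c$ or $c'$ is the immediate predecessor of $b$.
3. Require $i=0$. Set $b:=c$ and $n:=2n$.

**Lemma IV.4.** *For $b>0$, Down has a run without gains from $(b,n)$ to $(P(b,n),2n)$. No run of Down decreases $H(b,n)$.*

*Proof.* Let $(b_0,n_0)$ be the values at step 1, and put $p_t=P(b_0,t)$.

We first check that $p_t\lhd b_0$. If $p_t<z<b_0$, then $|z|>t$. If also $\pi(z)<p_t$, Lemma IV.2 gives $|p_t|>|\pi(z)|\ge t$, which is impossible.

Next, suppose the successor $z$ of $p_{t-1}$ is below $b_0$. Then $\pi(z)=p_{t-1}$, so $|z|\le t$ and $p_t>p_{t-1}$. Otherwise $p_t=p_{t-1}$ is the immediate predecessor of $b_0$. Choosing $p_t$ in iteration $t$ therefore gives the run without gains.

Now take any run. Let $c_t$ be the value written in iteration $t$, with $c_0=0$. We show $c_t\ge p_t$ by induction. The current $b$ is at least $b_0$, so the claim is clear if $c_t$ is its immediate predecessor. Otherwise $c_t>c_{t-1}\ge p_{t-1}$. If $c_t<p_t$, then $c_t\lhd b$ gives $\pi(p_t)\ge c_t>p_{t-1}$. But $\pi(p_t)$ is below $b_0$ and has norm at most $t-1$, a contradiction.

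There are at least $n_0$ iterations. The run thus ends with $b\ge p_{n_0}$ and $n\ge2n_0$, and (1) applies. ∎

The procedure **Up** is based on Example I.1:

1. Set $c:=b$ and $i:=0$.
2. Repeatedly: require $0<c\le b$, set $c:=\pi(c)$, and increment $i$.
3. Require $c=0$, and $n=2m$ for some $m\ge i$. Set $n:=m$, and replace $b$ by any $b'>b$.

**Lemma IV.5.** *For $b>0$, Up has a run without gains from $(P(b,n),2n)$ to $(b,n)$. No run of Up decreases $H(b,n)$.*

*Proof.* The first claim holds because $|P(b,n)|\le n$.

For the second, let $(b_0,n_0)$ be the values at step 1, and $(b_1,2m)$ those just before step 3. Then $b_1\ge b_0$ and $2m\ge n_0$. Let $a$ be the least ancestor of $b_1$ with $a\ge b_0$.

Count the ancestors of $b_1$ that are strictly below $c$. The count starts at $|a|$ and ends at $0$, and gains do not decrease it. In an iteration we have $c\le b\le b_1$, so by Lemma IV.2 each counted ancestor is at most $\pi(c)$. An iteration therefore decreases the count by at most one.

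It follows that $|a|\le i\le m$ at step 3. Since $a\le b_1<b'$,
$$H(b',m)\ge H(a,2m)\ge H(b_0,n_0).\qquad∎$$

### C. The reduction

**Lemma IV.6.** *One can primitive recursively compute $b_*\in L$ and $n_*$ with $H(b_*,n_*)\ge F_\theta(x)$.*

*Proof.* Identify $L$ with $\omega^{\beta r}$. Let $(\lambda_t,y_t)_{t\le T}$ be the Hardy computation from $(\omega^\theta,x)$. By (F1), $T+x\ge F_\theta(x)$.

Put $N_0=\max(|\omega^\theta|,x+1,4)$ and $N_{t+1}=N_t^2$. By induction, $|\lambda_t|\le N_t$ and $y_t+1\le N_t$. Take $b_*=\omega^{1+\theta}\cdot2$ and $n_*=3N_0$.

List the ordinals $\omega\cdot\lambda_t+j$ for $t=0,\dots,T$ and $j=N_t,\dots,1$. They form a descending sequence $a_0>a_1>\cdots$ below $b_*$. Those in block $t$ have norm at most $3N_t$. If $a_s$ is in block $t\ge1$, then $s\ge N_{t-1}$, so $N_t\le2^s$. Hence $|a_s|\le2^sn_*$ for all $s$, and
$$H(b_*,n_*)\ge H(a_0,2n_*)\ge H(a_1,4n_*)\ge\dots\ge2^Tn_*\ge T+x.\qquad∎$$

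*Proof of Prop. IV.1.* Let $K=H(b_*,n_*)$. The machine starts from $(b_*,n_*)$ and has three phases.

First, it repeats Down until $b=0$.

Second, it clears $i$ and $c$ and simulates $M$. The counters are $i$ and one component of $c$, and $n$ is a budget. Each increment takes a unit from $n$, and each decrement returns one. If $M$ halts, the machine adds both counters to $n$ and sets $b:=0$.

Third, it repeats Up. It may move to the target when $(b,n)=(b_*,n_*)$.

Suppose $M$ halts. Without gains, the first phase ends with $n=K$ by (1). This budget suffices by Lemma IV.6, and the third phase can retrace the first.

Conversely, consider a run that reaches the target. Measure it by $H(b,n)$ between calls in the outer phases, and by the budget plus the counters in the middle phase. This measure never decreases, by Lemmas IV.4 and IV.5. It equals $K$ at both ends. A gain in the budget or in a counter would increase it strictly, so none occurs. The simulation is therefore exact, and $M$ halts. ∎

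## V. Upper bounds

### A. Searching for a model

Let $W$ be a WQO whose theory has primitive recursive bounds on decision time and witness size, as in Lemma III.2. We decide the sentence $\forall\bar w\,\Phi$ of Lemma II.1 by exploring a tree.

A node is a finite sequence of pairs $(j,w)$. It interprets $U_j$ as the upset generated by the points paired with $j$. The root is the empty sequence. If a node satisfies the sentence, we accept. Otherwise we find a violating tuple $\bar w$ of least size. For each $j$ and each $w$ in $\bar w$ with $w\notin U_j$, we create a child by appending $(j,w)$.

Every branch is a bad sequence in $k$ disjoint copies of $W$, and so is finite. Suppose upsets $U_j^*\supseteq U_j$ satisfy the sentence. They must differ from the $U_j$ at a point of the violating tuple, so they contain the interpretation at some child. Hence the search accepts iff $\Gamma$ is satisfiable.

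The *size* of a node is the size of the flattened input plus the total size of its pairs. The size of a child is bounded by a primitive recursive function $g_0$ of the size of its parent.

To bound the depth, we use subsets of $W$ called *boxes*, each with an ordinal *exponent* $e(B)<\kappa$. We require that $W$ be a finite union of boxes, and that:

$(\dagger)$ For $w\in B$, the set $\{z\in B:z\not\ge w\}$ is covered by finitely many boxes of exponent less than $e(B)$.

Along a branch, keep for each $j$ a list of boxes covering $W\setminus U_j$. When $(j,w)$ is appended, choose a box containing $w$ in that list and replace it using $(\dagger)$. The *weight* of a node is $\bigoplus_B\omega^{e(B)}$, taken over all the lists.

**Lemma V.1.** *Let $\omega\le\kappa\le\varepsilon_0$. If the norm of the weight is bounded by a primitive recursive function $g_1$ of the size of the node, then satisfiability is in $\mathbf F_\kappa$.*

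*Proof.* Weights are below $\omega^\kappa$ and strictly decrease along a branch. We may assume that $g_0$ and $g_1$ are strictly increasing and exceed the identity. Put $g=g_1\circ g_0$. At depth $t$, both the size of the node and the norm of its weight are at most $g^t(n)$, where $n$ is primitive recursive in the input size. By (F3), all depths and sizes are at most $F_{g,\kappa}(n)$. The running time is primitive recursive in this bound, so (F4) applies. ∎

### B. Tuples of ordinals

**Proposition V.2.** *Let $\omega\le\kappa\le\varepsilon_0$. Satisfiability over $\mathcal C_\alpha$ is in $\mathbf F_\kappa$, when the input includes the width $d$ and an ordinal $\alpha$ with $\alpha\cdot\omega\le\kappa$.*

*Proof.* A box is a product of intervals $[a_i,a_i+\omega^{e_i})$ in $\omega^\alpha$. Its exponent is $e_1\oplus\dots\oplus e_d$, which is below $\alpha\cdot\omega$. The whole of $W$ is a box.

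If $z\not\ge w$, then $z_i\in[a_i,w_i)$ for some $i$. The length of this interval is below $\omega^{e_i}$, and its normal form is a final part of that of $w_i$. The interval thus splits into at most $|w_i|$ intervals of lengths $\omega^e$, with $e<e_i$ and $|e|\le|w_i|$. This proves $(\dagger)$.

At a node of size $s$, the number of boxes and the norms of their exponents are polynomial in $s$. Apply Lemmas III.2 and V.1. ∎

### C. Tree-automatic orders

Here the elements are finite labelled binary trees. Each relation is recognised by a finite automaton that reads its arguments superimposed. The usual automaton constructions give primitive recursive bounds on decision time and witness size, uniformly in the presentation.

Fix a deterministic bottom-up automaton for $\le$. Let $q(s,t)$ be its state on the pair $(s,t)$, where either tree may be empty. The *profile* of $t$ is the pair $(q(t,t),q(\emptyset,t))$.

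A *factor* is a profile $\tau$ together with a set $Q$ of states, such that
$$s\preceq t\iff q(s,t)\in Q$$
defines a WQO on the trees of profile $\tau$. Since $t\in W$ iff $t\le t$, the set $W$ is a finite union of factors. The number $R$ of factors is at most exponential in the number of states.

Let $o(A)$ be the ordinal height of the tree of bad sequences in $A$. The *rank* of a factor $A$ is the number of factors $A'$ with $o(A')<o(A)$. It is less than $R$.

**Lemma V.3.** *Let $p$ be a tree with $m$ nodes in a factor $A$. The set $\{t\in A:p\not\preceq t\}$ is a union of cells, whose number is at most exponential in $m$. Each cell is the image of a monotone bijection from a product of at most $m+1$ factors of smaller rank. The coordinates of a tree are some of its subtrees.*

*Proof.* There are $m+1$ minimal positions outside the domain of $p$. A *cell* fixes the restriction of $t$ to that domain. It also fixes the profile of the subtree at each of these positions, except where the restriction omits the parent. Those subtrees then vary independently.

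The cell determines $q(p,t)$ and the profile of $t$. So the set in question is a union of cells. Take a nonempty one.

Suppose two of its trees $s,t$ differ only in their $i$th subtrees $s_i,t_i$. Every other subtree $u$ contributes the state $q(u,u)$, which the cell fixes. Hence $s\preceq t$ iff $q(s_i,t_i)\in Q_i$, for a set $Q_i$ depending only on the cell and on $i$.

With this relation, the range $A_i$ of the $i$th coordinate is isomorphic to a subset of $\{t\in A:p\not\preceq t\}$. So $A_i$ is a factor. A bad sequence in that subset remains bad when $p$ is put in front of it, so $o(A_i)<o(A)$. Finally, if $s_i\preceq t_i$ for every $i$, changing one coordinate at a time gives $s\preceq t$ by transitivity. ∎

### D. Proofs of the theorems

*Proof of Thms. I.2 and I.3.* For $\mathcal A_\alpha$ with $\alpha<\omega^\omega$, the upper bound is Prop. V.2.

In the other cases, flatten $\Gamma$ and apply Lemma III.3, with $m$ the quantifier rank of $\forall\bar w\,\Phi$ written out in components. A model over $\omega^\alpha$ restricts to one over $\omega^{\alpha'}$, because the embedding preserves constraints. Conversely, the upsets in a model over $\omega^{\alpha'}$ are finitely generated. With the generators as parameters, the assertion that they generate a model has rank at most $m$, so it transfers to $\omega^\alpha$. Now apply Prop. V.2 to $\alpha'$. We have $\alpha'\cdot\omega\le\omega^\omega$ for $\mathcal A_\alpha$, and $\alpha'\cdot\omega\le\alpha$ for $\mathcal B_\alpha$.

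For hardness, each claimed level $\kappa$ is a limit. Take $M$ and $x$ from (F2), and put $\theta=\kappa[x]$, so that $F_\theta(x)=F_\kappa(x)$. Apply Prop. IV.1 as follows.

- For $\mathcal A_\alpha$ with $\alpha<\omega^\omega$, take $\beta=\alpha$ and $r$ large enough.
- For $\mathcal A_\alpha$ with $\alpha\ge\omega^\omega$, and for $\mathcal B_\alpha$, take $\beta=\theta+1$ and $r=1$. Here $1+\theta=\theta$, and the width is $4$.

The function $\pi$ is supplied by Lemma III.1 for $\mathcal A_\alpha$, and by the signature for $\mathcal B_\alpha$. For larger widths, add unused registers. ∎

*Proof of Thm. I.4.* A box is now a subset of $W$ with a monotone bijection from a product of factors $A_1\times\dots\times A_l$, whose coordinates are subtrees. Its exponent is $\bigoplus_i\omega^{\mathrm{rank}(A_i)}$, which is below $\omega^R$.

If $z\not\ge w$ within a box, then $w_i\not\preceq z_i$ for some $i$. Replacing $A_i$ by each cell from Lemma V.3 proves $(\dagger)$. The number of boxes and the number of their coordinates are primitive recursively bounded in the size of the node. Lemma V.1 gives membership in $\mathbf F_{\omega^R}$ for a fixed structure, and in $\mathbf F_{\omega^\omega}$ uniformly. The algorithm does not need to compute ranks.

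For hardness, $\mathcal A_{\omega^j}$ has a tree-automatic presentation that is primitive recursive in $j$. Give an exponent with digits $e_1,\dots,e_j$ the address $0^{e_1}1\cdots0^{e_j}1$, and write its coefficient in binary below that address. Comparison and addition are then recognisable. Quadruples over this structure form a tree-automatic WQO.

Prop. IV.1, with $\beta=\omega^j$, $r=1$ and $\theta=\omega^j[x]$, gives part 2. Taking instead $j=x+2$ and $\theta=\omega^{x+1}$ gives the hardness in part 3. ∎

## VI. Examples

### A. Some instances

| Ordinals below | Operations | Width | Complete for |
|---|---|---|---|
| $\omega$ | $+$ | in the input | $\mathbf F_\omega$ |
| $\omega^\omega$ | $+$ | in the input | $\mathbf F_{\omega^2}$ |
| $\omega^{\omega^\omega}$ | $+$ | $4$ | $\mathbf F_{\omega^\omega}$ |
| $\varepsilon_0$ | $+$ | $4$ | $\mathbf F_{\omega^\omega}$ |
| $\varepsilon_0$ | $+$ and all $\pi_\lambda$ | $4$ | $\mathbf F_{\varepsilon_0}$ |

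The first row is the theory of tuples of naturals from [1]. The third has the same complexity as reachability in lossy channel systems [9], [10]. So that problem reduces to an instance of the theorem of [1], although its own background theory does not qualify.

The last two rows have the same order, which shows that the order alone does not determine the complexity.

### B. Peano arithmetic

The provably total functions of Peano arithmetic are those in $\mathscr F_{<\varepsilon_0}$ [20], and no $\mathbf F_{\varepsilon_0}$-hard problem is decidable in that class [4]. Hence Peano arithmetic cannot prove termination of any decision procedure for width $4$ over $\mathcal B_{\varepsilon_0}$. This includes the procedure of [1].

### C. Orders built for the purpose

The point of these results is that the structures are standard. An artificial order can hide any computation, as follows.

Take a Turing machine that always halts. Let level $n$ consist of two disjoint directed paths, whose length is $n+1$ plus the running time on $n$. Mark the end of the first path if $n$ is accepted, and the end of the second otherwise. Make each level an antichain lying below all later levels. This is a WQO. Acceptance of $n$ is expressed by clauses that follow the first path of level $n$ and ask for a marked point below level $n+1$.

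Name points by their level, path and distance from the start, in unary. By an Ehrenfeucht–Fraïssé argument, a sentence of size $s$ cannot distinguish paths longer than $2^{s+2}$, or tell which of two such paths is marked. It can therefore be evaluated in an ultimately periodic structure built in exponential time. So the theory is primitive recursive, however hard the machine's language is.

## VII. Related work and further directions

*Limit Datalog.* The closest work is [1], which proves decidability and observes the lower bounds inherited from higher-order Datalog. Our flattening lemma adapts its model construction and logical relation. Kaminski et al. [2] determine the complexity of first-order limit programs over the integers.

*Unreliable machines.* Lossy counter machines are Ackermann-hard [7], [8], and their complexity in fixed dimension is known [18]. Higher levels are reached by lossy channels [9], [10], nested counters [19] and priority channels, which are $\mathbf F_{\varepsilon_0}$-complete [11]. These reductions encode ordinals as vectors, words or trees, chosen so that errors act monotonically on Hardy functions. Here errors follow the ordinal ordering itself, and the background theory must stay decidable. We know of no earlier counterpart of the two loops in Sec. IV. Hierarchies defined from norms, like our potential, are developed by Buchholz, Cichon and Weiermann [12].

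*Theories of ordinals.* Decidability of ordinal addition, and the indistinguishability behind Lemma III.3, go back to Ehrenfeucht [16] and Büchi [15]. Braud [13] places ordinals below $\varepsilon_0$, with their fundamental sequences, in the pushdown hierarchy. App. B uses the same kind of iteration and adds a bound on witnesses.

*Length of bad sequences.* Lemma V.3 uses Delhommé's decomposition of tree-automatic structures [14]. It shows that every tree-automatic WQO obeys the kind of recursion that Schmitz and Schnoebelen [10] use for Higman's lemma.

*Future directions.* Width $1$ is primitive recursive, because an upset of ordinals is empty or has one generator, so flattening leaves a first-order sentence. We have not determined the complexity at widths $2$ and $3$. We also leave open the exact level for a fixed width over $\mathcal A_\alpha$ with $\alpha<\omega^\omega$, and the case of quantifier-free constraints over $+$ alone.

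*Conclusion.* Requiring a decidable background theory does not make initial limit Datalog primitive recursive, even for standard structures. Ordinal addition attains $\mathbf F_{\omega^\omega}$, which is also the exact ceiling for tree-automatic WQOs. Adding bounded predecessor functions attains $\mathbf F_{\varepsilon_0}$.

## Appendix A. Supplementary materials for Sec. II

*Proof of Lemma II.1.* Put $D(S)=S$ and $D(W)=W$. For an initial type $\sigma$, define a finite set $D(\sigma)$ by induction on order.

- If $\sigma=\sigma_1\to\dots\to\sigma_r\to o$ is not active, $D(\sigma)$ consists of the subsets of $\prod_iD(\sigma_i)$. We call them *tables*. For $r=0$ they are the truth values.
- If $\sigma$ is active, $D(\sigma)$ consists of $\top$ and the formal terms $X\,a_1\cdots a_j$, where $X:\sigma_1\to\dots\to\sigma_j\to\sigma$ is a predicate symbol and $a_i\in D(\sigma_i)$.

In the second case, initiality ensures that each $\sigma_i$ differs from $W$ and has smaller order than $\sigma$.

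For each predicate $X$ and each tuple $\bar a$ of values for its arguments other than $W$, introduce a symbol $X_{\bar a}$. It is unary if $X$ is active, and nullary otherwise. Given an interpretation of these symbols, evaluate terms as follows.

- An active predicate denotes itself. Any other predicate $X$ denotes the table $\{\bar a:X_{\bar a}\}$.
- Applying a table to a value takes the corresponding section.
- Applying $X\,\bar a$ to a value outside $W$ appends that value. Applying it to $w\in W$ gives the table $\{\bar b:X_{\bar a\bar b}(w)\}$.
- Applying $\top$ to an element of $W$ gives the full table. Applying it to anything else gives $\top$.

Let the variables other than those of type $W$ range over these finite sets. Each clause becomes a Boolean combination of constraints and new atoms. Let $\Phi$ be the conjunction over all clauses. The construction is primitive recursive.

*Suppose some interpretation satisfies $\forall\bar w\,\Phi$.* Evaluation commutes with substitution, so resolution steps preserve validity. The last step of a refutation uses a goal clause with satisfiable constraints, all of whose foreground atoms are headed by variables. Assigning $\top$ or the full table to each relational variable falsifies such a clause. So there is no refutation, and $\Gamma$ is satisfiable by [3].

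*Suppose $\Gamma$ has a standard model $\mathcal M$.* Define a relation $\lesssim$ between our values and standard ones, by induction on order. On $S$ and $W$ it is equality. Further:

- A table $a$ satisfies $a\lesssim f$ if $f\,\bar g$ holds whenever $\bar c\in a$ and $\bar c\lesssim\bar g$.
- $\top\lesssim f$ if $f$ is the full relation.
- $X\,\bar a\lesssim f$ if $f=X^{\mathcal M}\bar g$ for some $\bar g$ with $\bar a\lesssim\bar g$.

Every value is related to some standard value. Declare $X_{\bar a\bar b}(w)$ true iff $X^{\mathcal M}\bar f\,w\,\bar g$ holds for all $\bar f,\bar g$ related to $\bar a,\bar b$. Treat nullary symbols likewise. Each of the application rules preserves $\lesssim$, so terms have related values under related valuations.

If the body of a clause holds under one of our valuations, it therefore holds in $\mathcal M$ under every related valuation. For a goal clause this is impossible. For a definite clause, the head then holds in $\mathcal M$ under every related valuation. Its variables are distinct, so it holds in our interpretation by definition. Thus $\forall\bar w\,\Phi$ is satisfied.

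Finally, the limit clauses force each unary symbol to be upward or downward closed. Replace the downward closed ones by their complements. Replace each nullary symbol by a unary one, with a conjunct saying that it is constant. ∎

## Appendix B. Supplementary materials for Sec. III

The *iteration* $T^*$ of a relational structure $T$ has as its universe the finite words over $T$. It has the child relation $(w,wa)$ and the clone predicate $\{waa\}$. For each relation $R$ of $T$, it also has the relation $\{(wa_1,\dots,wa_r):\bar a\in R\}$.

We use Muchnik's theorem [6]: each monadic second-order (MSO) sentence $\varphi$ can be translated to an MSO sentence $\varphi'$ such that, for every $T$, we have $T^*\models\varphi$ iff $T\models\varphi'$. The translation in [6] uses an elementary automaton construction for each connective and quantifier, and is primitive recursive.

Let $T_0$ have a single element, of norm $0$, and let $T_{h+1}=T_h^*$. The norm of a word is its length plus the norms of its letters.

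**Lemma B.1.** *If an MSO formula $\varphi(\bar X)$ over $T_h$ has a solution in finite sets, it has one whose total norm is bounded by a primitive recursive function of $h$ and $|\varphi|$.*

*Proof.* The case $h=0$ is trivial. Let $\varphi$ be a formula over $T_{h+1}$, of quantifier rank $m$.

For $Y\subseteq T_h$, consider the statement that $\varphi$ has a solution using only letters from $Y$, whose prefix closure has no infinite branch. This is an MSO sentence over $(T_h,Y)^*$. By Muchnik's theorem it is equivalent to a formula $\psi(Y)$ over $T_h$.

Some finite $Y$ satisfies $\psi$, so by induction one of bounded total norm does. By König's lemma, $\varphi$ then has a finite solution over that $Y$. Choose one whose prefix closure is smallest.

Suppose this closure contains nonempty words $u$ and $v$ with the same last letter, where $u$ is a proper prefix of $v$. The subtrees of $T_{h+1}$ at $u$ and $v$ are isomorphic, if we count the relations involving their roots as part of the outside. Suppose they also have the same MSO type of rank $m$, when marked by $\bar X$ and with their roots distinguished. Replace the marking at $u$ by the marking at $v$. The subtree is attached only at its root, so an Ehrenfeucht–Fraïssé argument shows that $\varphi$ still holds. This contradicts minimality.

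The length of the words in the solution is thus at most the number of letters in $Y$ times the number of types. This bounds the total norm. The bound for $h+1$ is obtained from the bound for $h$ by composing with primitive recursive functions on both sides, so it is primitive recursive in $h$ as well. ∎

*Proof of Lemma III.2.* Put $\omega_0=1$ and $\omega_{h+1}=\omega^{\omega_h}$. Represent an ordinal below $\omega_{h+1}$ by the non-increasing word of its exponents. This identifies $\omega_h$ with a subset of $T_h$ and preserves norms.

By induction on $h$, this subset, its order and $\pi$ are MSO-definable. To compare the last two letters of $wab$, compare its sibling $waa$ with it, using the clone predicate. The order is lexicographic. The function $\pi$ deletes a last letter $0$, and otherwise applies $\pi$ to the last letter. Each individual element is definable as well.

Choose $h=|\alpha|$, so that $\alpha<\omega_h$. Code $\xi<\omega^\alpha$ by the finite set of words $e\,0^t\in T_{h+1}$ such that bit $t$ of the coefficient of $\omega^e$ in $\xi$ is $1$.

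Being a code is MSO-definable, because finiteness of a subset of a well-order is. So are $\le$, $+$ and $\pi$. They are expressed by locating a largest or smallest relevant exponent and doing binary arithmetic along the branches $e\,0^*$. All these formulas, and those for constants, are constructed primitive recursively. The norm of an ordinal is at most exponential in the total norm of its code.

A first-order formula over $\mathcal C_\alpha$ thus becomes an MSO formula over $T_{h+1}$ whose solutions are finite sets. Applying Muchnik's translation $h+1$ times decides its satisfiability, and Lemma B.1 bounds a solution. ∎
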